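\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\Fue}{F_t^{\mathrm{ue}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Regret Bound for Context-Aware Proactive Content Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless cache that does not know its users' preferences has to learn them from the requests it serves.
The algorithm m-CAC of M\"uller, Atan, van der Schaar and Klein does so using context information.
For any fixed sequence of user arrivals, and for bounded independent demands whose means are $\alpha$-H\"older in a $D$-dimensional context, they bound its regret by $O(T^{\frac{2\alpha+D}{3\alpha+D}}\log T)$.
In this paper, we give a short, self-contained proof of their theorem for the same algorithm, parameters and assumptions.
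It consists of a pairing of files, a count and a second-moment calculation, and it uses no concentration inequality and no union bound.
The resulting bound is explicit and saves a factor equal to the cache size.
\end{abstract}

\section{Introduction}

Storing popular files close to mobile users relieves the backhaul of a wireless network.
Which files are popular depends on who is connected, and a cache may see requests only for the files that it currently holds.
M\"uller, Atan, van der Schaar and Klein~\cite{MASK} model this situation as a contextual bandit problem and propose the algorithm m-CAC.
Their main theorem bounds its \textit{regret}, i.e., the expected number of weighted cache hits that it loses against an oracle.

Three features seem to complicate the analysis.
Firstly, m-CAC has three modes: it can fill the cache with under-explored files, with files that look best, or with a mixture of both.
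Secondly, it chooses among $\binom{|F|}{m}$ cache contents, where $F$ is the library and $m$ is the cache size.
Thirdly, the number of samples behind each estimate depends on the values of earlier samples, so the usual variance formula for a sample mean does not apply.

In this paper, we remove the first two complications by charging regret to single files instead of time slots.
The regret in a slot is then bounded by a sum with at most one term per file.
By linearity of expectation, it suffices to know the \textit{expected} error of one estimate, and the estimates never have to be accurate simultaneously.
We remove the third complication by truncating the denominator of the sample mean, after which its second moment obeys a one-line recursion.
Our contributions are the following:
\begin{itemize}
\item We prove \cite[Theorem~1]{MASK} in full, under its own assumptions (fixed arrivals, bounded independent demands, H\"older means). The only named inequality that we use is Cauchy--Schwarz.
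\item The proof gives explicit constants and removes the factor $m$ from the bound.
\item Under the same assumptions, it applies to every nonnegative, nondecreasing control function, including the one used in the simulations of~\cite{MASK}.
\end{itemize}

Section~\ref{Sec_Related} reviews earlier proofs.
Sections~\ref{Sec_Model} and~\ref{Sec_Algo} recall the model and the algorithm.
Section~\ref{Sec_Regret} states the regret bound, Section~\ref{Sec_Ext} draws two consequences, and Section~\ref{Sec_Concl} concludes.
The Appendix contains the complete proof of the regret bound.

\section{Related Work}\label{Sec_Related}

\begin{table}[!t]
\renewcommand{\arraystretch}{1.1}
\caption{Ingredients of regret proofs for algorithms with forced exploration.}
\label{Table_proofs}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & \cite{TZS,CXL,YPA} & Explore-first \cite{Slivkins} & This work\\
\hline
Allows Reward-Dependent Sample Sizes & Yes & No & Yes\\
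\hline
Separates Exploration and Exploitation Slots & Yes & Yes & No\\
\hline
Separates Suboptimal and Near-Optimal Choices & Yes & No & No\\
\hline
Exponential Tail Bound & Yes & Yes & No\\
\hline
Union Bound & Yes & Yes & No\\
\hline
\end{tabular}
\end{table}

We first discuss existing regret proofs, which Table~\ref{Table_proofs} compares with ours.
The algorithm m-CAC builds on the work of Tekin, Zhang and van der Schaar~\cite{TZS}, and algorithms of the same design are analyzed in~\cite{CXL,YPA}.
These analyses split the regret into three parts, due to exploration, to suboptimal choices and to near-optimal choices.
A tuned threshold separates the last two parts, and the Chernoff--Hoeffding bound shows that suboptimal choices are rare.
The proof in~\cite{MASK} is deferred to an online appendix that we have not been able to consult, so our comparison is with these closely related proofs.

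The simplest standard alternative is the ``clean event'' argument, presented for the explore-first algorithm in~\cite[Sec.~1.2]{Slivkins}.
It shows that all estimates are accurate at once with high probability, and accounts for the failure event separately.
Carrying it over to m-CAC calls for a martingale tail bound and a union bound over files, sets of contexts and sample sizes.
In contrast, our proof needs no confidence radius and no good or bad event.

Next, we credit the ideas that we use.
Counting exploration steps through the counters that they increase is standard in this line of work~\cite{TZS}.
Bounding the loss of a greedy choice by two estimation errors is also standard~\cite{Slivkins}, and pairing chosen items with optimal items appears in the analysis of matroid bandits~\cite{Kveton}.
Rusmevichientong and Tsitsiklis~\cite{RT} bound the regret of greedy phases by a mean squared error, for estimates built from a deterministic exploration schedule.
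For adaptively collected samples, moment bounds on the sample mean are given by Shin, Ramdas and Rinaldo~\cite{SRR}.
Lin, Ham and Bojinov~\cite[Lemma~A.6]{LHB} treat the case of a deterministic lower bound on the sample size by dyadic slicing; this is the closest statement to our Step~3.
The recursion that we use instead is a version of the classical calculation behind the inequalities of H\'ajek and R\'enyi~\cite{HR} and Chow~\cite{Chow}.

In summary, the ingredients are classical.
Our contribution is to arrange them so that they alone prove the theorem of~\cite{MASK}.
None of the cited results is invoked in the proof.

\section{System Model}\label{Sec_Model}

\subsection{Users and Demands}
We use the model of~\cite{MASK}.
A cache holds $m$ files from a finite library $F$, where $1\le m\le|F|$.
In slot $t=1,\dots,T$, there are $U_t$ connected users, where $1\le U_t\le U_{\max}$.
User $i$ has a context $x_{t,i}\in[0,1]^D$ and a service type $s_{t,i}$ with weight $v_{s_{t,i}}\in[1,v_{\max}]$.
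File $f$ has a weight $w_f\in[1,w_{\max}]$.
The sequence of users, contexts and service types is arbitrary but fixed, as in the definition of regret in~\cite{MASK}.

After seeing the contexts and service types of slot $t$, the cache selects a set $C_t$ of $m$ files.
The demand of user $i$ for file $f$ in this slot is a random variable $d_f(x_{t,i},t)\in[0,R_{\max}]$ with unknown mean $\mu_f(x_{t,i})$, where $R_{\max}\in\mathbb{N}$.
It is observed only if $f\in C_t$.
The demands of a slot are independent of each other and of the history, which consists of all earlier demands and all caching decisions up to and including $C_t$.

\subsection{Formal Problem Formulation}
Let $W:=v_{\max}w_{\max}U_{\max}$.
The expected weighted number of hits obtained by caching $f$ in slot $t$ is
\begin{align*}
\theta_f(t):=w_f\sum_{i=1}^{U_t}v_{s_{t,i}}\mu_f(x_{t,i})\in[0,WR_{\max}].
\end{align*}
The oracle caches a set $C_t^*$ of $m$ files with the largest values $\theta_f(t)$.
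Since $C_t$ is independent of the demands of slot $t$, the regret defined in \cite[Eq.~(4)]{MASK} equals
\begin{align}\label{Eq_regret}
R(T)=\sum_{t=1}^T E(\Delta_t),\qquad \Delta_t:=\sum_{f\in C_t^*}\theta_f(t)-\sum_{f\in C_t}\theta_f(t).
\end{align}

\section{The Context-Aware Proactive Caching Algorithm}\label{Sec_Algo}

The inputs of m-CAC are an integer $h_T\ge1$ and a deterministic, nondecreasing control function $K(t)\ge0$.
The algorithm partitions $[0,1]^D$ into $h_T^D$ hypercubes of side length $1/h_T$.
Let $p_{t,i}$ be the hypercube that contains $x_{t,i}$.

For each file $f$ and hypercube $p$, the counter $N_{f,p}(t)$ is the number of demands for $f$ observed before slot $t$ from users with context in $p$.
The estimate $\hat d_{f,p}(t)$ is the average of these demands, or $0$ if there are none.
The set of \textit{under-explored} files and the estimated value of a file are
\begin{align*}
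\Fue&:=\{f\in F: N_{f,p_{t,i}}(t)\le K(t)\text{ for some } i\le U_t\},\\
\hat\theta_f(t)&:=w_f\sum_{i=1}^{U_t}v_{s_{t,i}}\hat d_{f,p_{t,i}}(t).
\end{align*}
If $|\Fue|\ge m$, the algorithm caches $m$ random files from $\Fue$.
Otherwise, it caches all of $\Fue$, which may be empty, and fills the remaining places with the other files of largest $\hat\theta_f(t)$, breaking ties arbitrarily.

We need only one property of this selection rule:
\begin{align}\label{Eq_rule}
f\in C_t\setminus\Fue \ \text{ and } \ g\notin C_t
\quad\Longrightarrow\quad
g\notin\Fue \ \text{ and } \ \hat\theta_g(t)\le\hat\theta_f(t).
\end{align}
Indeed, such a file $f$ exists only if $|\Fue|<m$.
In that case, every under-explored file is cached, and $f$ was preferred to $g$ when the remaining places were filled.

\section{Analysis of the Regret}\label{Sec_Regret}

As in~\cite{MASK}, nearby contexts are required to have similar mean demands.

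\begin{Assumption}\label{Ass_Hoelder}
There are constants $L,\alpha>0$ with $|\mu_f(x)-\mu_f(x')|\le L\|x-x'\|^\alpha$ for every $f\in F$ and all $x,x'\in[0,1]^D$, where $\|\cdot\|$ is the Euclidean norm.
\end{Assumption}

Throughout, $\log$ is the natural logarithm, and
\begin{align*}
k_t:=\lfloor K(t)\rfloor+1,\qquad
\delta:=L\Bigl(\frac{\sqrt D}{h_T}\Bigr)^{\alpha},\qquad
z:=\frac{2\alpha}{3\alpha+D},\qquad
\gamma:=\frac{2\alpha+D}{3\alpha+D}.
\end{align*}
Thus, a counter exceeds $K(t)$ exactly when it is at least $k_t$.
By Assumption~\ref{Ass_Hoelder}, each $\mu_f$ varies by at most $\delta$ within a hypercube.

\begin{Theorem}[Bound for $R(T)$]\label{Theorem_Regret}
In the model of Section~\ref{Sec_Model} and under Assumption~\ref{Ass_Hoelder}, m-CAC satisfies
\begin{align}\label{Eq_general}
R(T)\le W|F|\Bigl(R_{\max}h_T^Dk_T+R_{\max}\sum_{t=1}^T\frac{1}{\sqrt{k_t}}+T\delta\Bigr)
\end{align}
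for every $T\ge1$.
In particular, if $K(t)=t^z\log t$ and $h_T=\lceil T^{\frac{1}{3\alpha+D}}\rceil$, then
\begin{align}\label{Eq_main}
R(T)\le W|F|\,T^{\gamma}\Bigl(2^DR_{\max}(1+\log T)+3R_{\max}+LD^{\alpha/2}\Bigr).
\end{align}
\end{Theorem}

The proof is given in the Appendix.
The three terms in~\eqref{Eq_general} are the costs of exploration, of noise and of discretization.
For fixed $L$, $\alpha$ and $D$, the bound~\eqref{Eq_main} is
\begin{align*}
O\Bigl(v_{\max}w_{\max}U_{\max}R_{\max}|F|\,T^{\frac{2\alpha+D}{3\alpha+D}}\log T\Bigr).
\end{align*}
Theorem~1 of~\cite{MASK} asserts the same bound, for the same parameters, with an additional factor~$m$.
Hence, it follows from Theorem~\ref{Theorem_Regret}.

\section{Extensions}\label{Sec_Ext}

\subsection{Other Control Functions}
The theorem of~\cite{MASK} is stated for $K(t)=t^z\log t$, whereas the simulations there scale this function by $c=1/(|F|D)$.
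Since our proof has no failure probabilities to sum, it needs neither a particular constant nor the logarithm.

\begin{Corollary}\label{Cor_control}
In the model of Section~\ref{Sec_Model} and under Assumption~\ref{Ass_Hoelder}, let $h_T=\lceil T^{\frac{1}{3\alpha+D}}\rceil$.
If $K(t)=ct^z\log t$ with $0<c\le1$, then
\begin{align*}
R(T)\le W|F|\,T^\gamma\bigl(2^DR_{\max}(1+c\log T)+3R_{\max}/\sqrt c+LD^{\alpha/2}\bigr).
\end{align*}
If $K(t)=t^z$, then
\begin{align*}
R(T)\le W|F|\,T^\gamma\bigl((2^{D+1}+2)R_{\max}+LD^{\alpha/2}\bigr).
\end{align*}
\end{Corollary}

\begin{proof}
Repeat the substitution at the end of the Appendix, with $ct^z/2\le k_t\le t^z(1+c\log t)$ in the first case and $t^z\le k_t\le2t^z$ in the second.
\end{proof}

\subsection{Missing Feedback}
Feedback may be lost, as in the rating-based variant of~\cite{MASK}.
We treat the case in which losses do not depend on the values that would have been observed.

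\begin{Corollary}\label{Cor_missing}
In the model of Section~\ref{Sec_Model} and under Assumption~\ref{Ass_Hoelder}, suppose that each demand for a cached file, including a zero demand, is recorded with probability $q\in(0,1]$, independently of everything else.
If the counters and estimates use only recorded demands, then~\eqref{Eq_general} holds with its first term multiplied by $1/q$.
\end{Corollary}

\begin{proof}
Step~1 of the Appendix is unchanged.
So is Step~3, if $y_j$ indicates that the demand was recorded.
For Step~2, fix $f$ and $p$, and let $A_t$ be the event that $f\in C_t$, some user of slot $t$ has context in $p$, and $N_{f,p}(t)<k_T$.
Given $A_t$, this counter increases in slot $t$ with probability at least $q$.
It increases from a value below $k_T$ in at most $k_T$ slots, so $q\sum_t\Pr(A_t)\le k_T$.
Summing over $f$ and $p$ gives $\sum_tE|C_t\cap\Fue|\le|F|h_T^Dk_T/q$, which replaces~\eqref{Eq_count}.
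\end{proof}

\section{Conclusion}\label{Sec_Concl}
We gave an elementary proof of the regret bound for m-CAC under its original assumptions.
Charging regret to files treats all modes of the algorithm at once and saves the factor $m$.
A second-moment recursion then takes the place of concentration inequalities and union bounds.

\appendix[Proof of Theorem~\ref{Theorem_Regret}]

\textit{Step 1: Pairing.}
Fix a slot $t$ and drop it from $\theta_f(t)$ and $\hat\theta_f(t)$.
The sets $C_t^*\setminus C_t$ and $C_t\setminus C_t^*$ are disjoint and have equal size.
Match them arbitrarily into pairs $(g,f)$ with $g\in C_t^*\setminus C_t$ and $f\in C_t\setminus C_t^*$, so that $\Delta_t$ is the sum of $\theta_g-\theta_f$ over the pairs.
If $f\in\Fue$, we use $\theta_g-\theta_f\le WR_{\max}$.
Otherwise, \eqref{Eq_rule} shows that neither file is under-explored and that $\theta_g-\theta_f\le(\theta_g-\hat\theta_g)+(\hat\theta_f-\theta_f)$.
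No file lies in two pairs, so
\begin{align}\label{Eq_pair}
\Delta_t\le WR_{\max}\,|C_t\cap\Fue|+\sum_{f\in F}\one\{f\notin\Fue\}\,|\hat\theta_f-\theta_f|.
\end{align}

\textit{Step 2: Counting.}
Whenever $f\in C_t\cap\Fue$, one of the counters of $f$ increases in slot $t$ from a value below $k_t\le k_T$.
This can happen to each of the $|F|h_T^D$ counters in at most $k_T$ slots.
Hence,
\begin{align}\label{Eq_count}
\sum_{t=1}^T|C_t\cap\Fue|\le|F|h_T^Dk_T.
\end{align}

\textit{Step 3: The error of one estimate.}
Fix a slot $t$, a file $f$, a hypercube $p$ and a context $x\in p$, and write $k=k_t$.
We show that
\begin{align}\label{Eq_error}
E\Bigl(\one\{N_{f,p}(t)\ge k\}\,|\hat d_{f,p}(t)-\mu_f(x)|\Bigr)\le\frac{R_{\max}}{\sqrt k}+\delta.
\end{align}
List the user visits before slot $t$ with context in $p$ as $j=1,\dots,J$, in chronological order and in a fixed order within each slot.
This list is deterministic.
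Let $y_j\in\{0,1\}$ indicate whether $f$ was cached during visit $j$, and let $\xi_j$ be that user's demand for $f$ minus its mean.
Then $\xi_j$ is centered and independent of $(y_1,\dots,y_j,\xi_1,\dots,\xi_{j-1})$.
Moreover, $E(\xi_j^2)\le R_{\max}^2/4$, because a demand lies within $R_{\max}/2$ of the constant $R_{\max}/2$.
For $0\le j\le J$, put
\begin{align*}
a_j:=\max\{k,\;y_1+\dots+y_j\},\qquad Z_j:=\frac{y_1\xi_1+\dots+y_j\xi_j}{a_j}.
\end{align*}
We have $Z_0=0$ and $Z_j=\frac{a_{j-1}}{a_j}Z_{j-1}+\frac{y_j}{a_j}\xi_j$, where $a_{j-1}\le a_j$.
When we square and take expectations, the cross term vanishes by independence, so
\begin{align*}
E(Z_j^2)\le E(Z_{j-1}^2)+\frac{R_{\max}^2}{4}\,E\Bigl(\frac{y_j}{a_j^2}\Bigr).
\end{align*}
At the $n$-th index $j$ with $y_j=1$, we have $a_j=\max\{k,n\}$.
Summing over $j$ therefore gives
\begin{align*}
E(Z_J^2)\le\frac{R_{\max}^2}{4}\sum_{n\ge1}\frac{1}{\max\{k,n\}^2}
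=\frac{R_{\max}^2}{4}\Bigl(\frac1k+\sum_{n>k}\frac1{n^2}\Bigr)\le\frac{R_{\max}^2}{2k},
\end{align*}
and $E|Z_J|\le R_{\max}/\sqrt k$ by Cauchy--Schwarz.
If $N_{f,p}(t)\ge k$, then $a_J=N_{f,p}(t)$.
In that case, $\hat d_{f,p}(t)-Z_J$ is an average of values of $\mu_f$ on $p$, so it lies within $\delta$ of $\mu_f(x)$.
This proves~\eqref{Eq_error}.

\textit{Combining the steps.}
If $f\notin\Fue$, then $N_{f,p_{t,i}}(t)\ge k_t$ for every user $i$.
Applying~\eqref{Eq_error} to each user shows that each of the $|F|$ summands in~\eqref{Eq_pair} has expectation at most $W(R_{\max}/\sqrt{k_t}+\delta)$.
Summing~\eqref{Eq_pair} over $t$ and using~\eqref{Eq_regret} and~\eqref{Eq_count} yields~\eqref{Eq_general}.

Finally, let $K(t)=t^z\log t$ and $h_T=\lceil T^{\frac1{3\alpha+D}}\rceil$.
Then $T^{\frac1{3\alpha+D}}\le h_T\le2T^{\frac1{3\alpha+D}}$.
Also, $t^z/2\le k_t\le t^z(1+\log t)$, since $k_1=1$ and $\log t\ge1/2$ for $t\ge2$.
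Using $\gamma=z+\frac{D}{3\alpha+D}=1-\frac z2>\frac23$, we obtain
\begin{align*}
h_T^Dk_T&\le2^DT^\gamma(1+\log T),\\
\sum_{t=1}^T\frac1{\sqrt{k_t}}&\le\sqrt2\int_0^Tu^{\gamma-1}\,du=\frac{\sqrt2}{\gamma}\,T^\gamma\le3T^\gamma,\\
T\delta&\le LD^{\alpha/2}T^\gamma.
\end{align*}
Substituting these into~\eqref{Eq_general} gives~\eqref{Eq_main}.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{MASK}
S.~M\"uller, O.~Atan, M.~van der Schaar, and A.~Klein, ``Context-aware proactive content caching with service differentiation in wireless networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~16, no.~2, 2017, arXiv:1606.04236.

\bibitem{TZS}
C.~Tekin, S.~Zhang, and M.~van der Schaar, ``Distributed online learning in social recommender systems,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~8, no.~4, 2014, arXiv:1309.6707.

\bibitem{CXL}
L.~Chen, J.~Xu, and Z.~Lu, ``Contextual combinatorial multi-armed bandits with volatile arms and submodular reward,'' in \emph{Advances in Neural Information Processing Systems 31}, 2018.

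\bibitem{YPA}
C.-S.~Yang, R.~Pedarsani, and A.~S.~Avestimehr, ``Edge computing in the dark: Leveraging contextual-combinatorial bandit and coded computing,'' arXiv:1912.09512, 2019.

\bibitem{Slivkins}
A.~Slivkins, ``Introduction to multi-armed bandits,'' \emph{Found. Trends Mach. Learn.}, vol.~12, 2019, arXiv:1904.07272.

\bibitem{Kveton}
B.~Kveton, Z.~Wen, A.~Ashkan, H.~Eydgahi, and B.~Eriksson, ``Matroid bandits: Fast combinatorial optimization with learning,'' in \emph{Proc. Conf. Uncertainty in Artificial Intelligence}, 2014.

\bibitem{RT}
P.~Rusmevichientong and J.~N.~Tsitsiklis, ``Linearly parameterized bandits,'' \emph{Math. Oper. Res.}, vol.~35, no.~2, 2010.

\bibitem{SRR}
J.~Shin, A.~Ramdas, and A.~Rinaldo, ``On the bias, risk and consistency of sample means in multi-armed bandits,'' arXiv:1902.00746, 2019.

\bibitem{LHB}
Y.-S.~W.~Lin, D.~W.~Ham, and I.~Bojinov, ``Benefits and costs of adaptive sampling,'' arXiv:2604.24652, 2026.

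\bibitem{HR}
J.~H\'ajek and A.~R\'enyi, ``Generalization of an inequality of Kolmogorov,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~6, pp.~281--283, 1955.

\bibitem{Chow}
Y.~S.~Chow, ``A martingale inequality and the law of large numbers,'' \emph{Proc. Amer. Math. Soc.}, vol.~11, pp.~107--111, 1960.

\end{thebibliography}
\end{document}
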